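# Joint Retention and Eviction in Flash Caches: Tight Competitive Ratios for Deterministic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flash cache pays for retention when it writes a file, and eviction does not refund the damage. We study the joint online choice of retention times and evictions on arbitrary request sequences. Files have unit size, every missed file is written, and each file offers at most $K$ retention times at arbitrary positive prices. For a cache of $B$ whole files, the best deterministic competitive ratio, in the worst case over price lists, is exactly $KB$. If each file is cut into at least $2KB$ separately stored chunks, the best ratio falls to $\Theta(\log(2KB))$, and a deterministic policy attains it. Randomization cannot replace chunking: for whole files and $K\ge2$, the worst-case randomized ratio is $\Omega(\sqrt{B\log K})$. If any retention time may be chosen and damage is convex, whole files admit ratio $B+1$.

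## I. Introduction

Every write wears a flash memory, and the wear depends on how long the data must remain readable [1]–[3]. A flash cache therefore makes two decisions on a miss: which file to evict, and how much retention to buy for the new file. The decisions interact. Long retention is wasted on a file that is soon evicted, while the cost of an eviction depends on the retention already bought.

Shukla and Abouzeid [1] introduced this problem. Their online policy assumes Poisson requests and works in two stages, first choosing retention times for an unbounded cache and then choosing evictions. They leave open both the joint optimization and the treatment of temporally correlated requests.

We address both questions through competitive analysis. Requests are arbitrary, and the benchmark is the best joint choice of retentions and evictions in hindsight. We also allow damage functions other than the convex ones of [1], because flash can exhibit economies of scale. For example, the endurance figures in [3] are about 150,000 cycles at three days of retention and 3,000 cycles at three years. Thus 365 times the retention costs only 50 times the wear.

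Let the online cache hold $B$ unit-size files, let the offline cache hold $h\le B$, and put
$$\rho=\frac{B}{B-h+1}.$$
Equal caches give $\rho=B$. Each file has at most $K$ retention modes, and lower bounds refer to the worst price list.

Our first contribution (Section III) is the exact deterministic ratio for whole files, which is $K\rho$. Eviction alone has ratio $\rho$ [4], and retention alone has ratio $K$ [8], so the two losses multiply. In contrast, convex damage with freely chosen retention times allows ratio $\rho+1$.

Our second and main contribution (Section IV) concerns files stored in chunks, as in content-centric networks. With at least $2K\rho$ chunks per file, a deterministic policy has ratio $O(\log(2K\rho))$ under a hard capacity constraint. This order is optimal even among randomized policies. Each of the two losses becomes logarithmic, and they now add.

Our third contribution (Section V) separates chunking from randomization. In weighted paging, both give ratio $O(\log B)$ [6]. With $K\ge 2$ modes and equal caches, randomized whole-file policies have ratio $\Omega(\sqrt{B\log K})$. We do not determine their exact ratio.

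## II. Preliminaries

### A. Model assumptions

*1) Cache-level assumptions.* Request $i$ asks for a unit-size file $p_i$ at time $t_i$, where $0\le t_1\le t_2\le\cdots$. Requests with equal time stamps are served in order. The cache starts empty, and a file must be in the cache when it is served. Only the requested file may be written. It must be written on a miss and may be rewritten on a hit. Eviction is free and is allowed at any time.

*2) Device-level assumptions.* Each file has a known list of at most $K$ *modes* $(R_j,c_j)$, with $R_j,c_j>0$. A copy written at time $t$ in mode $j$ is readable during $[t,t+R_j)$ unless it is evicted earlier. Lists may differ between files, although all our lower bounds use a common list.

In the *chunked* model, each file consists of $N$ chunks of size $1/N$. A request needs all of them, but chunks are written and evicted separately and may use different modes.

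### B. Cost and benchmark

Writing a file in mode $j$ costs $c_j$, and writing a chunk costs $c_j/N$. In the notation of [1], $c_j=\delta+f(R_j)$, where $\delta$ is the fetching delay and $f$ is the damage function.

Let $\mathrm{OPT}$ be the optimal offline cost with capacity $h$. It may use chunks whenever the online policy may. A policy is *$\alpha$-competitive* if its expected cost on every fixed sequence is at most $\alpha\,\mathrm{OPT}$ plus a constant. Our upper bounds need no constant. In lower bounds the constant can be ignored, since a construction can be repeated after all copies have expired.

### C. Retention caches vs. related models

With one mode that outlasts the sequence, the problem is weighted paging [5], [6]. With one file, it is Meyerson's parking permit problem [7], whose deterministic ratio was shown to be exactly $K$ by Coester and Turoczy [8].

In caching with expiration times [9], the input sets the expiry. In rental caching [10], storage is paid for as it is used, so eviction forfeits nothing. In multi-level paging [11], the request dictates which copies are acceptable and copies never expire. The deterministic ratio there is $O(B)$ for any number of levels.

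### D. Summary of prior results used

**Fact 1** ([4]). No deterministic paging policy has ratio below $\rho$.

**Fact 2** ([7]; sharpened in [8]). Let $r_K=\max\{1,\frac12\log_2K\}$. There are a list of $K$ modes and a finitely supported distribution on nonempty single-file request sequences such that every online policy starting without a copy has expected cost at least $r_K\,\mathbb E[\mathrm{OPT}]$.

The cited constructions have a finite horizon, so this distributional form follows from the minimax theorem. We call a sequence drawn from the distribution a *probe*. Fact 2 extends to chunked policies by averaging over the chunks.

### E. A lower bound on the offline cost

Our policies attach a *bid* $z_i\ge0$ and a *rent* $y_i\ge0$ to request $i$. Write $Z=\sum_i z_i$ and $Y=\sum_i y_i$, and let $Z_p$ be the total bid on requests for $p$. For an interval $I$ of request indices, define
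$$G_p(I)=\sum_{i\in I:\,p_i=p}z_i-\sum_{i\in I:\,p_i\ne p}y_i .$$

**Lemma 1.** *Suppose that, for every file $p$ and every mode $(R,c)$ of $p$,*
$$G_p([s,e])\le\kappa c\quad\text{whenever }s\le e\text{ and }t_e-t_s<R. \tag{1}$$
*Then $Z\le\kappa\,\mathrm{OPT}+(h-1)Y$, for whole or chunked files. If also $BY\le Z$, then $Z\le\kappa\rho\,\mathrm{OPT}$.*

*Proof.* For each offline copy, apply (1) from its write to the last request it serves. Multiply by the size of the copy and sum. Each $z_i$ receives total weight one. Each $y_i$ receives weight at most $h-1$, because the copies that count it share the cache with $p_i$. The last assertion follows from $1-(h-1)/B=1/\rho$. ∎

## III. Optimal Online Caching of Whole Files

### A. The policy BID

Each cached copy holds a credit, and expired copies are discarded. On a hit, BID sets $z_i=y_i=0$. On a miss for $p$, it takes two steps.

**(I) Eviction.** If the cache is full, let $y_i$ be the smallest credit. Subtract $y_i$ from every credit, and evict one copy with zero credit. If the cache is not full, let $y_i=0$.

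**(II) Retention.** Raise $z_i$ from zero until $G_p([s,i])=c_j$ for some mode $j$ of $p$ and some $s\le i$ with $t_i-t_s<R_j$. Write $p$ in that mode with credit $c_j$.

Step (I) is Young's Landlord rule [5]. Step (II) is the permit rule of [8], with rents subtracted from past bids. The subtraction makes the decisions joint. Misses caused by expiry build up evidence for longer retention, and pressure on the cache erases that evidence.

**Example 1.** Take $B=2$ and modes $(1,1)$ and $(100,2.5)$. Requests for file $a$ at times $0,1,2$ produce bids $1,1,0.5$, and the third write uses the long mode. Now request $b,c,b,c$ at time $3$. The rents are $0,1,1,0.5$. They cancel the earlier bids of $b$ and $c$, so both files stay in the short mode. The last rent evicts $a$.

### B. BID is optimal

**Theorem 1.** *For all $1\le h\le B$ and $K\ge1$, BID is $K\rho$-competitive for whole files. For every $\eta>0$, there is a list of $K$ modes on which no deterministic whole-file policy is $(K\rho-\eta)$-competitive.*

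*Proof.* See Appendix A. ∎

### C. Convex damage

The factor $K$ comes from economies of scale. It disappears for the damage functions considered in [1].

**Theorem 2.** *Suppose file $p$ may be written with any retention $R>0$ at price $\delta_p+f(R)$, where $\delta_p>0$ and $f$ is convex and strictly increasing with $f(0)=0$. Always write $p$ with retention $f^{-1}(\delta_p/\rho)$ and credit $\delta_p$, and evict by step (I). This policy is $(\rho+1)$-competitive, and no deterministic whole-file policy has ratio below $\rho$.*

*Proof.* See Appendix B. ∎

## IV. Optimal Online Caching of Chunked Files

We first describe a fractional allocation of each file to its modes, and then round it to chunks. Exponential response curves are standard in online primal-dual algorithms [6], and products of conditional fractions appear in algorithms for task systems [12]. The new ingredient is the coupling (2), which limits how strongly expensive modes react to rent while cheap modes are in use.

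### A. The state of a file

Round each price up to a power of $16$ and each retention down to a power of $2$. Remove duplicate and dominated modes. The remaining $k\le K$ modes satisfy $c_{j+1}\ge16c_j$, and $R_{j+1}$ is a multiple of $R_j$. Each can be implemented by an original mode. Conversely, every original mode $(R,c)$ has a remaining mode $j$ with $R<2R_j$ and $c_j\le16c$. A *$j$-cell* is a time interval $[lR_j,(l+1)R_j)$ with $l$ an integer.

Fix $\varepsilon>0$, and put
$$L=2\ln\Big(1+\frac1{2\varepsilon}\Big),\qquad H(b)=\min\{b,1-b\},\qquad \varphi(b)=1-b-H(b)=(1-2b)^+ .$$
Define $g(s)=\varepsilon(e^{Ls}-1)$ on $[0,\frac12]$, $g(s)=1-g(1-s)$ on $[\frac12,1]$, and $g(s)=1$ for $s\ge1$. Thus $g'=L(H(g)+\varepsilon)$ on $(0,1)$. Let
$$g_j(\tau)=g(\tau/c_j),\qquad A_j(n)=\int_0^n\big(1-\varphi(g_j(\tau))\big)\,d\tau .$$

The state of the file is a vector of counters $0\le x_1\le\dots\le x_k$, initially zero. It determines
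$$n_j=x_j-\sum_{i<j}A_i(n_i),\qquad b_j=g_j(n_j),\qquad U_j=\prod_{i\ge j}(1-b_i), \tag{2}$$
with $U_{k+1}=1$. The $n_j$ are nonnegative, since
$$n_{j+1}=x_{j+1}-x_j+\int_0^{n_j}\varphi(g_j(\tau))\,d\tau. \tag{3}$$
The fraction allocated to mode $j$ is $U_{j+1}-U_j$. The uncached fraction is $u=U_1$.

Three operations change the state, and each preserves the order of the counters.

- A *bid* raises all counters at unit rate.
- A *rent* lowers all positive counters at unit rate. It applies only while the file is *active*, meaning $x_k>0$.
- *Reset $j$* sets $x_j=0$. It is performed at the end of each $j$-cell, in increasing order of $j$, so the lower counters are already zero.

For a file $p$, let $O_p=\int(1-u)\,dy$, integrated over its rent operations. Let $W_p=\sum_jc_j\,\mathrm{TV}(U_j)$, where $\mathrm{TV}$ denotes total variation over the run.

**Lemma 2.** *For every finite sequence of these operations with total bid $Z_p$,*
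$$W_p\le14L\,(Z_p-O_p)+18LK\varepsilon Z_p .$$

*Proof.* See Appendix C. ∎

A bound of order $LZ_p$ would lose a factor $\rho$ through Lemma 1. The subtracted term $O_p$ removes this factor.

### B. The policy BID-N

Let $N\ge2K\rho$ and $\varepsilon=1/(K\rho)$.

**(I) Assigning chunks.** For each file, set
$$\nu_j=(N+K)\big(\min\{1,2U_{j+1}\}-\min\{1,2U_j\}\big).$$
Keep integer quotas $q_j$, initially zero. After each operation, replace $q_j$ by whichever of $\lfloor\nu_j\rfloor$ and $\lceil\nu_j\rceil$ is nearer to it. (Similar lazy discretization is used for task systems [13].) Put
$$a_j=\Big(N-\sum_{i\ge j}q_i\Big)^+,\qquad a_{k+1}=N.$$
Chunk $l\in\{1,\dots,N\}$ is assigned to mode $j$ if $a_j<l\le a_{j+1}$, and is unassigned if $l\le a_1$. A chunk is evicted whenever its assignment changes.

**(II) Serving request $i$ for file $p$.**

1. Perform all resets due by time $t_i$.
2. Charge rent to all active files other than $p$ for as long as there are at least $B$ of them and $\sum_{p'\ne p}(1-u_{p'})>h-1$. Let $y_i$ be the duration of this charge.
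3. Bid for $p$ until $u_p=0$. Let $z_i$ be the amount bid.
4. Write the missing chunks of $p$ in their assigned modes.

### C. BID-N is optimal up to a constant

**Theorem 3.** *With $N\ge2K\rho$ chunks per file, BID-N never exceeds capacity $B$ and is $O(\log(2K\rho))$-competitive. For every $N$, there is a list of at most $K$ modes on which every policy, even a randomized one, has ratio $\Omega(\log(2K\rho))$. The implied constants are absolute.*

*Proof.* See Appendix D. ∎

The theorem also covers an arbitrary nondecreasing damage function on a retention range $[R_{\min},R_{\max}]$. Restricting retentions to the values $2^iR_{\min}$ replaces each offline copy by at most two copies, each of no greater price. It leaves $K=1+\lfloor\log_2(R_{\max}/R_{\min})\rfloor$ modes. With $N\ge2K\rho$ chunks, the ratio is therefore $O(\log\rho+\log\log(4R_{\max}/R_{\min}))$.

## V. The Gap Between Randomized and Chunked Policies

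One might hope to simulate a fractional allocation by storing whole files at random, as in weighted paging. Prepaid retention prevents this. Once a long-lived copy has been sacrificed, its file can be evicted again and again at little cost. Choosing which copies to sacrifice is then an online set cover problem.

**Theorem 4.** *Consider randomized whole-file policies.*

*(a) For $h=B$ and $K\ge2$, there is a list of at most $K$ modes on which every policy has ratio $\Omega(\sqrt{B\log K}+\log K)$.*

*(b) For all $h\le B$ and all lists of at most $K$ modes, ratio $O(\rho\log(2K))$ is attainable.*

*Proof.* See Appendix E. ∎

The idea of encoding set cover in evictions is due to Bansal, Naor and Talmon [11]. A square-root lower bound for randomized online set cover, up to logarithmic factors, is due to Doron-Arad and Naor [14]. Our proof does not rely on these results, and it obtains the extra factor $\sqrt{\log K}$ by interleaving covering constraints with probes. By Fact 2, part (b) is tight when $B$ exceeds $h$ by a fixed factor.

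## VI. Conclusions

For unit-size files with $K$ retention modes, joint retention and eviction has deterministic ratio exactly $K\rho$. With at least $2K\rho$ chunks per file, the ratio is $\Theta(\log(2K\rho))$. We have not optimized the constant in the latter bound, and it is large.

For randomized whole-file policies with equal caches and $K\ge2$, a gap remains between $\Omega(\sqrt{B\log K}+\log K)$ and $O(B\log K)$. Random retention times, misses served without a write, and networks of caches are not treated here.

## Appendix A: Proof of Theorem 1

**The upper bound.** Condition (1) holds with $\kappa=1$ by induction on requests. Indeed, appending a request with $z_i=0$ preserves it, and the bid stops at the first equality. By Lemma 1, it suffices to show that $BY\le Z$ and that BID pays at most $KZ$.

Let the *balance* of $p$ be its total bid so far minus the total rent subtracted from its copies. We claim that the balance is nonnegative and is at least the credit of the current copy, if there is one. Rent lowers balance and credit equally. At a write with tight interval $[s,i]$, the balance was nonnegative before request $s$ and has since gained at least $G_p([s,i])=c_j$. This proves the claim. Each positive rent is paid by exactly $B$ copies, so summing the balances gives $BY\le Z$.

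Now fix a file $p$ and a mode $j$. Consider a write in this mode at request $i'$, with tight interval $[s,i']$. Let $i$ be the previous such write, or $0$ if there is none. We claim that the bids for $p$ in $(i,i']$ total at least $c_j$.

If $s>i$, this follows from tightness. If $s\le i$, then $t_{i'}-t_i<R_j$, so the copy written at $i$ did not expire. It was therefore evicted, after paying rent $c_j$. By (1),
$$G_p((i,i'])=c_j-G_p([s,i])\ge0,$$
so the bids in $(i,i']$ cover this rent. Hence each mode of $p$ costs at most $Z_p$ in total, and BID pays at most $KZ\le K\rho\,\mathrm{OPT}$.

**The lower bound.** For $K=1$, apply Fact 1 at a single time stamp. For $K\ge2$, take a large integer $\Gamma$. Set $c_j=\Gamma^j$ for all $j$, and $R_j=\Gamma^{2j}$ for $j<K$.

The files are $0,1,\dots,B$, and there are $B\Gamma$ consecutive rounds. A round first requests file $0$. Some $p\in\{1,\dots,B\}$ is then absent. The round requests $p$, and requests it again at the moment each new copy expires. It ends when $p$ is written in mode $K$, or when the policy has spent at least $\Gamma c_K$ on $p$ in the round. The total duration is bounded independently of $R_K$, and we choose $R_K$ to exceed it.

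Let $w_j$ be the amount spent on $p$ in mode $j$ during a round, and let $w=\sum_jw_j$. Then $w\ge c_K$. We claim that the round's requests for $p$ can be served in one slot, using only mode $j$, at cost at most $w_j+2w/\Gamma$.

For $j=K$, one write suffices, and $c_K\le w_K+w/\Gamma$ by the stopping rule. For $j<K$, write on each miss, and group the requests by the copy that serves them. The last group costs $c_j\le w/\Gamma$. In every other group, the online retention times sum to at least $R_j$. One of the following then holds for the online writes in that group:

- One of them uses mode $j$, and contributes $c_j$ to $w_j$.
- One of them uses a higher mode, and costs at least $\Gamma c_j$.
- All use lower modes, and together cost at least $R_j\Gamma^{1-j}=\Gamma c_j$.

This proves the claim. Averaging over $j$, some mode serves the round's requests for $p$ at cost at most $w(1/K+2/\Gamma)$.

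Offline, choose $h-1$ of the files $1,\dots,B$ uniformly at random. Write each in mode $K$ at its first request and keep it. Serve all other requests in the remaining slot, using mode $1$ for file $0$ and the best single mode for $p$.

Let $w_{\rm tot}\ge B\Gamma c_K$ be the sum of $w$ over the rounds. The permanent copies cost at most $w_{\rm tot}/\Gamma$, and so do the writes of file $0$. The file of a given round is not permanent with probability $1/\rho$. Therefore
$$\mathrm{OPT}\le w_{\rm tot}\Big(\frac1{K\rho}+\frac4\Gamma\Big).$$
The online cost is at least $w_{\rm tot}$, and $\Gamma$ is arbitrary. ∎

## Appendix B: Proof of Theorem 2

Put $R_p=f^{-1}(\delta_p/\rho)$. If the copy written at request $i$ pays total rent $r\le\delta_p$, define
$$z_i=r+(\delta_p-r)/\rho\le\delta_p.$$
On hits, let $z_i=y_i=0$.

Take an interval with $t_e-t_s<R$, and consider the writes of $p$ in it. The last contributes at most $\delta_p$ to $G_p([s,e])$. Every earlier copy pays all its rent within the interval. Its bid minus its rent is zero if it was evicted, and at most $f(R_p)$ if it expired. If $l$ of these copies expired, then $lR_p<R$. Convexity gives
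$$G_p([s,e])\le\delta_p+lf(R_p)\le\delta_p+f(R).$$
Thus (1) holds with $\kappa=1$.

Let $\Delta$ be the sum of $\delta_p$ over all writes. The total rent paid is $BY$, so
$$Z=(1-1/\rho)BY+\Delta/\rho=(h-1)Y+\Delta/\rho.$$
Lemma 1 gives $\Delta\le\rho\,\mathrm{OPT}$, and the policy pays $(1+1/\rho)\Delta$. The lower bound is Fact 1 applied to files of equal delay at a single time stamp, where arbitrarily short retention suffices offline. ∎

## Appendix C: Proof of Lemma 2

Append resets of all levels. This does not decrease $W_p$, and it leaves $Z_p$ and $O_p$ unchanged. Each $U_j$ now starts and ends at $1$, so $W_p$ is twice the total increase of the $U_j$, weighted by the $c_j$. We bound this weighted increase for each operation. All functions differentiated below are Lipschitz, and derivatives are taken almost everywhere.

**Bids.** By (3), a bid decreases no $n_j$. It therefore increases no $U_j$.

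**Rents.** Put $P_j=\prod_{i<j}\varphi(b_i)$. Levels with $x_j=0$ have $n_j=b_j=0$. At the first level with a positive counter, $n_j$ falls at unit rate. By (3), at that level and all higher ones, $n_j$ falls at rate $P_j$. Hence
$$c_j|b_j'|\le L(H(b_j)+\varepsilon)P_j.$$
Since $U_j'\le\sum_{i\ge j}|b_i'|U_{i+1}$ and $\sum_{j\le i}c_j\le2c_i$,
$$\sum_jc_jU_j'\le2L\sum_i(H(b_i)+\varepsilon)P_iU_{i+1}.$$
The definition of $\varphi$ gives
$$H(b_i)P_iU_{i+1}=P_iU_i-P_{i+1}U_{i+1}.$$
These terms telescope, so the rate of weighted increase is at most $2L(u+K\varepsilon)$. The total rent charged to the file is at most $Z_p$, because $x_k\ge0$. Rents therefore contribute at most
$$2L(Z_p-O_p)+2LK\varepsilon Z_p. \tag{4}$$

**Resets.** Consider reset $j$. Just before it, $x_1=\dots=x_{j-1}=0$. Write $n=x_j=n_j$, and define
$$E(\tau)=\int_0^\tau H(g_j(s))\,ds,\qquad E=E(n),\qquad A=A_j(n).$$
The differential equation for $g$ and the inequalities $2H\le1-\varphi\le1$ give
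$$LE(\tau)\le c_jg_j(\tau),\qquad c_jb_j\le L(E+\varepsilon n),\qquad 2E\le A\le n. \tag{5}$$

The reset raises $n_{j+1}$ by $A$ if $j<k$. By (3), no $U_i$ with $i>j$ increases. For $i\le j$, the increase of $U_i$ is at most $b_jU_{j+1}$, evaluated before the reset. The weighted increase is therefore at most
$$2c_jb_jU_{j+1}\le2L(EU_{j+1}+\varepsilon n). \tag{6}$$

We pay for this with the potential
$$\Psi(x)=\int_0^\infty\big(1-u((x-y)^+)\big)\,dy,$$
where $y$ is subtracted from every coordinate. Bids raise $\Psi$ at rate $1-u\le1$, and rents lower it at rate $1-u$. Let $D$ denote the signed decrease of $\Psi$ at a reset. Since $\Psi$ starts and ends at zero,
$$\sum_{\text{resets}}D\le Z_p-O_p. \tag{7}$$

*Claim.* Each reset satisfies $D\ge\frac25EU_{j+1}-\varepsilon n$.

For $0\le s\le n$, let $V(s)$ be the value of $u$ at the counters $(0,\dots,0,x_{j+1}-s,\dots,x_k-s)$. If $j=k$, then $V\equiv1$. By (2), $V(A)=U_{j+1}$. Differentiating the product and using $H(b)\le1-b$ gives
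$$0\le V'\le\sum_{i>j}\frac L{c_i}(V+\varepsilon)\le\lambda(V+\varepsilon),\qquad \lambda=\frac{L}{8c_j}. \tag{8}$$

The integrands of $\Psi$ before and after the reset agree for $y\ge n$. For $y\le n$, the uncached fraction in the integrand is $V(y)$ after the reset. Before the reset it is $(1-g_j(\tau))V(s(\tau))$, where $\tau=n-y$ and
$$s(\tau)=n-\tau+A_j(\tau)=A+\int_\tau^n\varphi(g_j).$$
Write $1-g_j=\varphi(g_j)+H(g_j)$. A change of variables turns the integral of the $\varphi$ term into $\int_A^nV$. Hence
$$D=\int_0^AV(s)\,ds-\int_0^nH(g_j(\tau))\,V(s(\tau))\,d\tau. \tag{9}$$

Put $v=V(A)+\varepsilon$. By (5), $A\ge2E$ and $2\lambda E\le\frac14$. Restricting the first integral in (9) to $[A-2E,A]$ and using (8), we see that it is at least $2E(e^{-1/4}v-\varepsilon)$.

By (8), the second integral is at most $vJ(n)$, where
$$J(t)=\int_0^tH(g_j(\tau))\exp\Big(\lambda\int_\tau^t\varphi(g_j)\Big)d\tau .$$
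This function satisfies $J(0)=0$ and $J'=H(g_j)+\lambda\varphi(g_j)J$. Wherever $\varphi(g_j(t))>0$, we have $H(g_j(t))=g_j(t)\ge8\lambda E(t)$ by (5). Thus, for all $t$,
$$\tfrac87E'(t)\ge H(g_j(t))+\lambda\varphi(g_j(t))\cdot\tfrac87E(t).$$
Comparison with the linear equation for $J$ gives $J(n)\le\frac87E$. Substituting in (9),
$$D\ge\big(2e^{-1/4}-\tfrac87\big)Ev-2\varepsilon E\ge\tfrac25EU_{j+1}-\varepsilon n .$$
This proves the claim.

By the claim, (6) is at most $5LD+7L\varepsilon n$. At each level, the values $n$ erased by resets sum to at most $Z_p$. By (7), all resets together contribute at most $5L(Z_p-O_p)+7LK\varepsilon Z_p$. Adding (4) and doubling proves the lemma. ∎

## Appendix D: Proof of Theorem 3

**Feasibility.** Rent stops at the latest when all other files are inactive. The bid stops at the latest when $x_1$ reaches $c_1$. At that point $u_p=0$, so $\sum_j\nu_j=N+K$ and $\sum_jq_j\ge N$. Every chunk of $p$ is therefore assigned.

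Let $S$ be the set of other files with $u<\frac12$ after step 2. Any other file outside $S$ has all $\nu_j=0$ and stores nothing. If $|S|\le B-1$, there is room for $p$.

Otherwise at least $B$ other files are active, so step 2 ended with $\sum_{S}(1-u)\le h-1$. A file in $S$ occupies at most
$$\frac{(N+K)(1-2u)+K}{N}\le1-2u+\frac1\rho .$$
The files in $S$ therefore occupy at most
$$2(h-1)-|S|(1-1/\rho)\le h-1\le B-1.$$
Again there is room for $p$. Nothing is written between requests, so capacity is never exceeded.

**The cost of rounding.** Interpolate the successive values of $\nu_j$ linearly. Then $q_j$ is always the last integer visited, so $\mathrm{TV}(q_j)\le\mathrm{TV}(\nu_j)$.

Reset $j$ makes $\nu_j=q_j=0$. A chunk written in mode $j$ thus loses its assignment no later than its expiry. Every write in mode $j$ can therefore be charged to a distinct change of that chunk's assignment to $j$. In such a change, $a_j$ or $a_{j+1}$ crosses the chunk. The cost for file $p$ is consequently at most
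$$\frac1N\sum_jc_j\mathrm{TV}(a_j)\le\frac2N\sum_jc_j\mathrm{TV}(\nu_j)\le\frac{8(N+K)}NW_p\le12W_p .$$

**Comparison with the optimum.** Counters rise only while $u>0$, which requires $n_i<c_i$ for all $i$. By (2), it follows that $x_j\le\sum_{i\le j}c_i\le2c_j$ at all times.

Within a $j$-cell, $x_j$ rises by each bid for the file and falls by at most $y_i$ at each other request. Hence $G_p(I)\le2c_j$ for any interval $I$ of requests in one cell. A time interval shorter than $2R_j$ meets at most three cells. Thus (1) holds for the original modes with $\kappa=3\cdot2\cdot16=96$.

Rent is always charged to at least $B$ files, and file $p$ is charged at most $Z_p$ in total. So $BY\le Z$. The second condition in step 2 gives $\sum_pO_p\ge(h-1)Y$. Lemma 1 now yields
$$Z\le96\rho\,\mathrm{OPT},\qquad Z-\sum_pO_p\le96\,\mathrm{OPT}.$$
Since $K\varepsilon=1/\rho$, Lemma 2 gives $\sum_pW_p\le32\cdot96\,L\,\mathrm{OPT}$. Here $L=2\ln(1+K\rho/2)$, which proves the upper bound.

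**The lower bound.** Fact 2 gives ratio at least $r_K$. For the dependence on $\rho$, we use the usual random-request argument for unequal caches (cf. [15]). Put $\gamma=B-h+1$. Request $M=B+\gamma$ files independently and uniformly at one time stamp, with one mode of price $1$. Any online policy, chunked or not, pays at least $\gamma/M$ per request in expectation.

Split the sequence into maximal phases with $h$ distinct files. An offline policy pays at most $M-h<2\gamma$ in each phase after the first. The expected phase length is at least
$$\sum_{i=0}^{h-1}\frac M{M-i}\ge M\ln\frac{M+1}{2\gamma}\ge M\ln\frac\rho2 .$$
Over long sequences, the ratio is therefore at least $\frac12\ln(\rho/2)$. Finally, $\max\{r_K,\frac12\ln(\rho/2)\}=\Omega(\log(2K\rho))$. ∎

## Appendix E: Proof of Theorem 4

**Part (a).** Put $M=B+1$ and $r=r_{K-1}=\Theta(\log K)$. Fact 2 gives a lower bound of $r$, so it remains to prove a bound of $\Omega(\sqrt{Mr})$ when $M\ge9r$. By Yao's principle, we fix a deterministic policy and construct a random input on $M$ files. Let
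$$d=\lceil2\sqrt{Mr}\rceil,\qquad \ell=\lceil M/d\rceil,\qquad w=2\ell .$$
Then $r\le d\le M$, $\;w\le\min\{d,4M/d\}$, and $d/(rw)\le9/2$.

*A set family.* There is an indexed family of $4^d$ sets, each of $d$ files, such that any set of at most $M/16$ files contains fewer than $\ell$ members. To see this, form each member from $d$ independent uniform samples, and pad it to size $d$. A fixed set of at most $M/16$ files contains $\ell$ members with probability at most $(4^d16^{-d})^\ell\le4^{-M}$. A union bound over at most $2^M$ sets proves existence.

*The modes.* Use the $K-1$ modes of Fact 2, which we call *short*. Let $c_1$ be their lowest price, and let $\mu$ be the expected optimal cost of a probe using these modes. Add a *long* mode that outlasts the whole input and has price $C=dQ\mu$. Choose the integer $Q$ so large that $C$ exceeds both $d^22^Mc_1$ and $c_1$ times the largest number of requests in a probe.

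*The input.* There are $M$ independent rounds of $d$ steps each. In a round, $\mathcal F_0$ is the whole family, and $\mathcal F_t$ is a uniformly random quarter of $\mathcal F_{t-1}$. Step $t$ has two parts.

1. Each file in turn receives $Q$ independent probes. Before each probe, we wait until all short copies have expired.
2. Each proper subset $T$ of the files that meets every member of $\mathcal F_t$ is *tested*. The test makes $\lceil MC/c_1\rceil$ passes over the files outside $T$, at a single time stamp.

*Offline cost.* Let $F$ be the unique member of $\mathcal F_d$. During the round, keep long copies of the files outside $F$, and serve the probes of files in $F$ optimally with short modes. In a test of $T$, leave the nonempty set $F\cap T$ out of the cache and write the rest of $F$ at price $c_1$ each. This respects capacity $B=M-1$.

The first round's long copies cost at most $MC$, and each later round needs at most $d$ new ones. Per round, the probes cost $d^2Q\mu=dC$ in expectation, and the tests cost at most $C$. Hence
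$$\mathbb E[\mathrm{OPT}]\le3MdC. \tag{10}$$

*Online cost of probes.* Let $\mathrm{ALG}$ be the total online cost. Let $X_t$ be the number of files without a long copy at the start of step $t$.

A probe that starts without a copy costs at least $r\mu$ in expectation. This follows from Fact 2, because a long write costs more than serving the rest of the probe in the cheapest mode.

Condition on the history before step $t$, and consider a file counted by $X_t$. If it receives a long copy during its probes with probability at least $\frac12$, its expected cost is at least $C/2\ge Cr/(2d)$. Otherwise, each of its probes starts without a copy with probability at least $\frac12$, and its expected cost is at least $Qr\mu/2=Cr/(2d)$. Summing over all steps of all rounds,
$$\mathbb E[\mathrm{ALG}]\ge\frac{Cr}{2d}\sum_t\mathbb E[X_t]. \tag{11}$$

*Online cost of tests.* Each round contains $\lfloor d/w\rfloor\ge d^2/(8M)$ disjoint windows of $w$ consecutive steps. Within a window, let $S$ be the set of files that have lacked a long copy at some moment so far. This set is nonempty, since $M>B$.

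Say that the window *fails* if, at the end of one of its steps $t$, the set $S$ contains no member of $\mathcal F_t$. In that case the complement of $S$ was tested while all its files stayed in the cache. Each pass of that test had a miss, so the policy paid at least $MC$.

Until the window fails, choose after each step $t$ a *witness*: a member of $\mathcal F_t$ contained in $S$. Retain the previous witness whenever it survives into $\mathcal F_t$. Given the past, it survives with probability $\frac14$. The expected number of survivals in the window is thus at most $\ell/2$. By Markov's inequality, with probability at least $\frac12$, the window either fails or has at least $\ell$ distinct witnesses. In the latter case $|S|>M/16$. So at the end of each window,
$$\mathbb E\big[\,|S|+M\cdot\mathbf 1_{\rm fail}\big]\ge M/32. \tag{12}$$

Let $\chi$ count the long copies written or lost during the window. For every step $t$ of the window, the final set satisfies $|S|\le X_t+\chi$. Over all windows, the values $\chi$ sum to at most $2\,\mathrm{ALG}/C$, and there are at most $\mathrm{ALG}/(MC)$ failures. Average the bound on $|S|$ over the $w$ steps, sum (12) over the windows, and apply (11):
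$$M\cdot\frac{d^2}{8M}\cdot\frac M{32}\le\Big(\frac{2d}{rw}+3\Big)\frac{\mathbb E[\mathrm{ALG}]}C\le\frac{12\,\mathbb E[\mathrm{ALG}]}C .$$
Together with (10), this gives ratio $\Omega(d)=\Omega(\sqrt{Mr})$.

**Part (b).** Run the counters of Section IV with $\varepsilon=1/K$, but charge rent until fewer than $B$ other files are active. Draw one uniform $\theta\in[0,1)$. Assign a whole file to mode $j$ when $U_j\le\theta<U_{j+1}$, and leave it unassigned when $\theta<U_1$. Evict it whenever its assignment changes, and write it in its assigned mode on a miss.

Only active files are stored, so capacity is respected. Each write in mode $j$ is charged to a crossing of $\theta$ by $U_j$ or $U_{j+1}$. By Lemma 2, the expected cost is at most $\sum_pW_p\le32LZ$. The proof of $Z\le96\rho\,\mathrm{OPT}$ in Appendix D applies unchanged, and now $L=2\ln(1+K/2)$. ∎
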